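# Can Tuning Rescue Gauss-Newton? A Convex Example Separating Adam from Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

When Adam beats a Gauss-Newton (GN) method, it is natural to suspect that GN was badly tuned. We give a convex problem on which no tuning closes the gap. It is a full-batch logistic regression with $d$ one-hot inputs and random fixed logit offsets of size $O(\log d)$. Its GN matrix is diagonal and equals the Hessian, and Adam reaches parameter error $\epsilon$ in $O(\log\log d+\log(1/\epsilon))$ steps.

Our lower bounds hold with high probability for all schedules at once, including schedules that are chosen in hindsight and increase the loss. (i) With equally frequent inputs and a fixed power $p\in[\frac12,1]$, undamped $\mathrm{GN}^{-p}$ needs $\widetilde\Theta(d^{p/2})$ steps to reach constant parameter error under its best nonnegative learning rates. With arbitrary heavy-ball coefficients in $[0,1]$, it still needs $\widetilde\Omega(d^{p/4})$ steps. (ii) With exponentially spread input frequencies, $d^{\Omega(1)}$ steps are needed even if the learning rate, momentum, damping and power all change at every step. The exponential spread in (ii) is necessary.

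## 1. Introduction

Adam [15] scales its updates by the size of recent gradients, while GN-based optimizers such as Sophia [16] scale them by curvature. A recent comparison [3] asks whether the first choice has any advantage once both methods work in the correct basis. It gives a weight-tied logistic model on which Adam is faster than $\mathrm{GN}^{-1}$ in the GN eigenbasis. That lower bound uses a non-convex parameterization, constant damping and a non-increasing learning rate. Its authors note that GN with line search, as run in [1], escapes the last assumption.

The assumption matters, because non-monotone schedules accelerate gradient descent [2], and steps that raise the loss can help in logistic regression [19]. We therefore ask: *on a convex problem, with exact curvature and the exact eigenbasis, can Adam beat the best possible tuning of GN?*

Earlier results leave this open. Newton's method has a global rate on logistic losses that is exponential in the diameter of the level set [5, 13]. Trust regions or adaptive damping make the dependence linear [10, 13]. The closest negative result, due to Karimireddy et al. [13], exhibits one step of exact line search that makes almost no progress on an exponential loss. Other examples of slow or failing Newton iterations are built for a particular step-size rule [8, 12]. Oracle lower bounds [4] also apply to first-order methods, so they cannot give a separation. The analyses of Adam in [9, 18] compare it with first-order baselines.

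**Contributions.** We study a convex counterpart of the one-hot model in [3]. Table 1 summarizes the results.

- **Learning rate and momentum (§3).** With uniform frequencies, undamped GN needs polynomially many steps under every schedule. Without momentum, the best schedule improves on a constant learning rate by only logarithmic factors.
- **Damping and power (§4).** With exponentially spread frequencies, a polynomial lower bound holds when all four hyperparameters vary. Without momentum, we determine the dependence on the spread up to logarithmic factors, in the range shown in the table.

Any adaptive rule produces some schedule. The first bound therefore covers every line search, Polyak step and global rescaling of the GN direction. The second also covers every Levenberg–Marquardt rule, Euclidean trust regions and cubic regularization [17].

**Table 1.** Full-batch steps needed to reach $\ell_\infty$ parameter error $1/2$ on the problem of §2. Here $Y$ is the range of the log-frequencies, and tildes hide powers of $\log d$.

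| Method | Tuned at every step | Frequencies | Steps |
|---|---|---|---|
| Adam | nothing (geometric decay) | any | $O(\log\log d)$ |
| undamped $\mathrm{GN}^{-p}$ | learning rate | uniform | $\widetilde\Theta(d^{p/2})$ |
| undamped $\mathrm{GN}^{-p}$ | learning rate, momentum | uniform | $\widetilde\Omega(d^{p/4})$ |
| GN | learning rate, damping, power | $1\le Y\le d^{1/20}$ | $\widetilde\Theta(Y)$ |
| GN | all four | $1\le Y\le d^{1/10}$ | $\widetilde\Omega(\sqrt Y)$ |

## 2. Preliminaries

Throughout, $c$ and $C$ are positive absolute constants, and $R$ exceeds a sufficiently large absolute constant. Set
$$Q=e^{R/2},\qquad d=\lceil 4R^2e^R\rceil .$$
Thus $R=\Theta(\log d)$ and $Q=\widetilde\Theta(\sqrt d)$. With $\sigma(x)=1/(1+e^{-x})$, define
$$G(x)=\tfrac32-\sigma(x)-\sigma(x-R),\qquad h(x)=-G'(x)=\sigma'(x)+\sigma'(x-R).$$
Let $x^*$ be the unique zero of $G$.

**The problem.** There are $d$ one-hot inputs, which we call tokens. Token $i$ has a frequency $\nu_i>0$ and a shift $z_i$. The shifts are independent and uniform on $[0,R]$.

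An example consists of a token $i\sim\nu$ and an offset $b$, equally likely to be $z_i$ or $z_i-R$. The model predicts $\sigma(\theta_i+b)$, and labels are drawn from the model at $\theta_i^*=x^*-z_i$. This amounts to fitting one bias per token on top of frozen logits.

The population logistic loss $\ell$ is strictly convex, with
$$[\nabla\ell(\theta)]_i=-\tfrac{\nu_i}{2}G(\theta_i+z_i),\qquad H^{(\mathrm{GN})}(\theta)=\nabla^2\ell(\theta)=\operatorname{diag}\big(\tfrac{\nu_i}{2}h(\theta_i+z_i)\big).$$
The identity basis is therefore a GN eigenbasis at every $\theta$. We write $\kappa(\nu)=\nu_{\max}/\nu_{\min}$.

**GN schedules.** A *schedule* is any sequence of learning rates $\eta_t\ge0$, dampings $\alpha_t\ge0$, powers $p_t\in[\frac12,1]$ and momenta $\beta_t\in[0,1]$. Starting from $\theta^{(-1)}=\theta^{(0)}=0$, it generates
$$\theta^{(t+1)}=\theta^{(t)}-\eta_t\big(H^{(\mathrm{GN})}(\theta^{(t)})+\alpha_t\mathbf I\big)^{-p_t}\nabla\ell(\theta^{(t)})+\beta_t\big(\theta^{(t)}-\theta^{(t-1)}\big).\tag{1}$$
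The schedule may depend on the entire instance.

**Adam.** As in [3], we use Adam without first-moment averaging. For a second-moment parameter $\beta_{\rm A}\in[0,1)$, its coordinate-wise update is
$$v^{(t)}=\beta_{\rm A}v^{(t-1)}+(1-\beta_{\rm A})\nabla\ell(\theta^{(t)})^2,\qquad \theta^{(t+1)}=\theta^{(t)}-\eta_t\nabla\ell(\theta^{(t)})/\sqrt{v^{(t)}} .$$
Here $v^{(-1)}=\theta^{(0)}=0$ and $0/0=0$. Bias correction can be absorbed into $\eta_t$.

## 3. Undamped GN: no learning rate or momentum catches Adam

**Adam: doubly logarithmic in $d$.** The frequencies cancel from Adam's update, and a decaying learning rate runs an approximate bisection in all coordinates at once. This adapts the sign-descent argument of [3].

**Proposition 1** *Let $r_t=(R+1)\big(1-\frac{1-\beta_{\rm A}}{300}\big)^t$ and $\eta_t=\sqrt{1-\beta_{\rm A}}\,r_t/4$. For all frequencies and shifts, Adam satisfies $\|\theta^{(t)}-\theta^*\|_\infty\le r_t$ for every $t$.*

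**GN: polynomial in $d$.** Between $x=0$ and $x=R$, the curvature $h$ passes through a valley where it is of order $1/Q$. A learning rate that moves the tokens near $0$ appreciably will throw the tokens in the valley far past the optimum. A schedule could accept such overshoots and repair them later. The next theorem shows that the repairs cost as much as the long steps save.

**Theorem 2 (Undamped lower bound)** *With probability at least $1-1/Q$ over the shifts, the following holds. Fix $p\in[\frac12,1]$, and assume that $\nu$ is uniform or that $p=1$. For every schedule with $\alpha_t=0$, $p_t=p$ and $\beta_t\le\bar\beta\le1$,*
$$\|\theta^{(T)}-\theta^*\|_\infty\ge \frac R2\qquad\text{for all}\quad T\le c\max\left\{\frac{(1-\bar\beta)Q^p}{R},\ \sqrt{\frac{Q^p}{R}}\right\}.$$
*If $\nu$ is uniform, $p=1$ and $\bar\beta=0$, then also $\ell(\theta^{(T)})-\ell(\theta^*)\ge c/R^3$ for these $T$.*

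The proof (Section B) maintains a list of tokens at well-separated distances from the optimum. Long steps add tokens to the list in proportion to the progress they make. The GN step grows exponentially with distance, so a step removes at most one token from the list.

For $p=1$ and uniform $\nu$, the separation thus holds in the loss too. Adam reaches excess loss $c/R^3$ in $O(\log R)$ steps, whereas Newton's method needs $e^{\Omega(R)}$ steps under every sequence of step sizes.

For bounded learning rates, the lower bound does not depend on having offsets.

**Corollary 3** *On the event of Theorem 2, for every $\bar\eta<\infty$ there are a weighted logistic regression in dimension $d+1$ without offsets, and a starting point, with the following property. The parameter bound of Theorem 2 for $p=1$ holds, with $R/3$ in place of $R/2$, for all undamped schedules with $\eta_t\le\bar\eta$.*

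## 4. Damped GN: one step per frequency scale

Damping caps the step in the valley. With uniform frequencies, this removes the difficulty. Part (b) below is a coordinate-wise version of Doikov's gradient regularization [10].

**Proposition 4 (Upper bounds)** *Let $0<\epsilon\le\frac12$ and $\beta_t=0$.*

*(a) If $\nu$ is uniform or $p=1$, undamped $\mathrm{GN}^{-p}$ with a suitable constant learning rate reaches $\ell_\infty$ error $\epsilon$ in $O(Q^p(R+\log(1/\epsilon)))$ steps.*

*(b) For any $\nu$, the schedule $p_t=1$, $\eta_t=\frac12$, $\alpha_t=\|\nabla\ell(\theta^{(t)})\|_\infty$ reaches $\ell_\infty$ error $\epsilon$ in $O(R\log(\kappa(\nu)/\epsilon))$ steps.*

The schedule in (b) works through the frequency scales one at a time. Our second main result limits how many scales any schedule can serve.

**Theorem 5 (Lower bound for all schedules)** *Let $Y\ge1$ and $\nu_i\propto e^{-y_i}$, where the $y_i$ are uniform on $[0,Y]$ and independent of each other and of the shifts. With probability at least $1-1/Q$, every schedule satisfies*
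$$\|\theta^{(T)}-\theta^*\|_\infty\ge \frac R2\qquad\text{for all}\quad T\le\min\{e^{R/20},\ c\sqrt Y/R\}.$$
*On the same event, every schedule without momentum satisfies this bound for all $T\le\min\{e^{R/20},\,cY/R^2\}$.*

Taking $Y=d^{1/10}$ gives a lower bound of $\widetilde\Omega(d^{1/20})$. Gradient descent and the heavy-ball method with coefficients in $[0,1]$ are limits of (1) as $\alpha_t\to\infty$, so they obey the same bound.

Since $\log\kappa(\nu)\le Y$, Proposition 4(b) matches the bound without momentum up to powers of $\log d$ when $Y\le d^{1/20}$. It also shows that a polynomial lower bound requires exponentially spread frequencies.

**Why damping needs a different proof.** Far from the optimum, a damped step is almost a translation. Translations can bring many tokens back together, so the list argument fails. We show in Section C that the integer combinations of these translations occupy few scales. For most frequencies, every combination is then either negligible or too large to help, and so each fixed schedule fails on an inverse-polynomial fraction of tokens.

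A VC-dimension bound extends this to schedules chosen after seeing the instance. This last device comes from data-driven algorithm design [6, 11], where it is used to prove that tuned hyperparameters generalize.

## 5. Discussion

Adam's advantage in the GN eigenbasis can occur on a convex problem, and it can survive every schedule in (1). In our example it comes from bounding the step separately in each coordinate. Coordinate-wise clipping, as used by Sophia, also does this and lies outside (1).

The results have three limits.

- They concern exact gradients and heavy-ball momentum applied after preconditioning.
- We do not prove that the bounds with momentum are tight.
- Theorem 5 measures parameter error, as [3] does. It gives no separation in average loss, to which very rare tokens contribute little.

## Appendix A. One-dimensional estimates and upper bounds

### A.1. The dynamics of one token

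For a token with shift $z$ and frequency $\nu$, write $x_t=\theta_i^{(t)}+z$. Update (1) becomes
$$x_{t+1}=x_t+\beta_t(x_t-x_{t-1})+s_t(x_t),\qquad s_t(x)=\frac{\lambda_tG(x)}{(h(x)+a_t)^{p_t}},$$
where $x_{-1}=x_0=z$, $\lambda_t=\eta_t(\nu/2)^{1-p_t}$ and $a_t=2\alpha_t/\nu$. Define
$$\tau_t=\lambda_t(1+a_t)^{-p_t},\qquad S_t=\lambda_ta_t^{-p_t}=\tfrac\nu2\,\eta_t\alpha_t^{-p_t},$$
with the convention $S_t=0$ when $\alpha_t=0$. Unrolling the momentum gives
$$x_t=z+\sum_{j<t}B_{jt}\,s_j(x_j),\qquad B_{jt}=\sum_{m=j}^{t-1}\beta_{j+1}\cdots\beta_m,\tag{2}$$
where an empty product equals $1$. If all $\beta_t\le\bar\beta$ and $j<t\le T$, then
$$1\le B_{jt}\le\Gamma:=\min\{T,\ 1/(1-\bar\beta)\}.$$

The *depth* of $x$ is $D=\operatorname{dist}(x,[0,R])$. The *valley* is $V=[R/2-2,R/2-1]$. We write $\asymp$ for equality up to absolute constant factors, and we drop the time index when discussing a single step.

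**Lemma 6** *There is an absolute constant $c_0\in(0,1)$ such that the following hold.*

*(a) We have $|h'|\le h\le\frac12$ and $x^*\in[R,R+1]$. For all $x$,*
$$\tfrac1{10}\min\{1,|x-x^*|\}\le|G(x)|\le2\min\{1,|x-x^*|\}.$$

*(b) On $[2,R/2]$, we have $s\ge0$, $|s'|\le s$ and $s'\ge-\tau$. On $[2,3]$, we have $s\le24\tau$.*

*(c) If $a\le e^{-R}$, then on $V$ both $s$ and $s'$ lie in $[c_0\lambda Q^p,\ \lambda Q^p/c_0]$.*

*(d) If $a\ge2$, then on $[3,4]$ we have $c_0S\le-s'\le S/c_0$.*

*(e) At depth $D\ge3$, the step $s$ points toward $[0,R]$ and $|s|\le8\lambda e^{pD}$. If $a=0$, then also $|s|\ge\lambda e^{pD}/8$. For all $a\ge0$,*
$$-s'\asymp\varphi(D):=\lambda(1+a)\min\{e^{pD},\ e^{-D}a^{-p-1}\}.$$

**Proof** We use $e^{-|x|}/4\le\sigma'(x)\le e^{-|x|}$, $\sigma''(x)=-\sigma'(x)\tanh(x/2)$, and
$$s'=\lambda(h+a)^{-p-1}\big[-pGh'-h(h+a)\big].\tag{3}$$

(a) The bounds on $h$ are immediate, and $G(R)>0>G(R+1)$. Within distance $1$ of $x^*$, we have $h\ge\sigma'(2)\ge1/10$. The bounds on $G$ follow because $G$ is monotone, $|G|\le3/2$ and $|G'|\le1/2$.

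(b) On $[2,R/2]$ we have $G\in[\frac12,1]$. Also $h'\le0$ there, because $|\sigma''|$ decreases on $[2,\infty)$. The first term of (3) therefore lies in $[0,s]$. The second is nonpositive, with magnitude $sh/G\le s$. Finally, $\lambda(h+a)^{-p}\le\tau/h$. This bounds the magnitude of the second term by $\tau$. It also gives $s\le24\tau$ on $[2,3]$, where $h\ge1/24$.

(c) On $V$ we have $\sigma'(x-R)\le0.15\,\sigma'(x)$ and $\tanh(x/2)\ge0.9$, so $-h'\ge h/2$. Moreover $h\asymp1/Q$ and $a\le h$. The bracket in (3) thus lies in $[h/8-2h^2,h]$, and the claim follows.

(d) Here $h\asymp1$, and the negative of the bracket lies in $[h(a-1),h(a+2)]$.

(e) In either tail, $|G|\in[0.4,1.5]$, $h\in[e^{-D}/4,2e^{-D}]$, $|h'|\ge0.9h$ and $Gh'>0$. These give the bounds on $|s|$. Both terms of (3) have the same sign, so $-s'\asymp\lambda(1+a)h(h+a)^{-p-1}\asymp\varphi(D)$. ■

The next lemma says that the valley stays populated until the schedule has accumulated a substantial total step size.

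**Lemma 7** *Suppose that $k\le T$ and*
$$\Gamma\sum_{j<k}\tau_j\le\tfrac1{48}.\tag{4}$$
*Then orbits starting in $[2,\frac52]$ stay in $[2,3]$ through time $k$. Moreover, there is $\bar z\in(2,R/2]$ with the following properties.*

- *Orbits starting in $[2,\bar z]$ are nondecreasing and stay in $[2,R/2]$ through time $k$.*
- *The map $z\mapsto x_k(z)$ is $Q$-Lipschitz on $[2,\bar z]$, with $x_k(2)\le3$ and $x_k(\bar z)=R/2$.*

**Proof** While an orbit lies in $[2,3]$, equation (2) and Lemma 6(b) put its displacement between $0$ and $24\Gamma\sum_{j<k}\tau_j\le\frac12$. The first claim follows by induction.

Let $\bar z$ be the least $z\in[2,R/2]$ with $\max_{t\le k}x_t(z)\ge R/2$. For $z\in[2,\bar z)$, the orbit is nondecreasing, because $s\ge0$ on $[2,R/2]$. By continuity the same holds at $\bar z$, and $x_k(\bar z)=R/2$.

Let $J_t=\partial x_t/\partial z$. We claim that
$$|J_t|\le e^{x_t},\qquad |J_t-J_{t-1}|\le e^{x_t}-e^{x_{t-1}}.$$
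Both hold at $t=0$. Using $|s'|\le s$ and the convexity of the exponential,
$$|J_{t+1}-J_t|\le\beta_t(e^{x_t}-e^{x_{t-1}})+s_t(x_t)e^{x_t}\le e^{x_t}(x_{t+1}-x_t)\le e^{x_{t+1}}-e^{x_t}.$$
This proves the claim by induction. Hence $|J_k|\le e^{R/2}=Q$. ■

### A.2. Proof of Proposition 1

**Proof** The factor $\nu_i/2$ cancels from the update, so we may take the gradient to be $-G$. Let $\rho=r_{t+1}/r_t$. We show by induction that $|x_t-x^*|\le r_t$, which holds at $t=0$.

By Lemma 6(a) and the inequality $1-\beta_{\rm A}/\rho^2\ge(1-\beta_{\rm A})/2$,
$$v^{(t)}\le4(1-\beta_{\rm A})\min\{1,r_t\}^2\sum_{j\ge0}(\beta_{\rm A}/\rho^2)^j\le9\min\{1,r_t\}^2.$$
The update points toward $x^*$ and has length at most $\eta_t/\sqrt{1-\beta_{\rm A}}=r_t/4$.

If $|x_t-x^*|\le r_t/2$, the next error is therefore at most $r_t/2\le r_{t+1}$. Otherwise the update does not overshoot, and $|G(x_t)|\ge\min\{1,r_t\}/20$. Its length is then at least $\sqrt{1-\beta_{\rm A}}\,r_t/240\ge(1-\rho)r_t$. ■

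### A.3. Proof of Proposition 4

**Proof** Since $|h'|\le h$, a move of length at most $1/2$ changes $h$ by a factor of at most $e^{1/2}$.

(a) Take $\lambda=1/(8Q^p)$. On $[0,x^*]$ we have $0\le G\le1$ and $h\ge1/(4Q)$, so $s\le1/2$. One step lowers $G$ by at most $e^{1/2}hs\le G$, so it does not overshoot. Also $s\ge\lambda G\ge\lambda\min\{1,x^*-x\}/10$, which gives the bound.

(b) Let $g_i$ and $H_i$ be the gradient and curvature of token $i$. Its move has length $|g_i|/(2(H_i+\alpha_t))\le1/2$. Since $e^{1/2}/2<1$, no token overshoots, and every $|g_i|$ is nonincreasing.

Start from a time at which $\|\nabla\ell\|_\infty=A$, and consider a token while $|g_i|>A/2$. If $H_i\le A$, it moves by at least $1/8$, which can happen $O(R)$ times. If $H_i>A$, then $|g_i|$ is multiplied by at most $1-e^{-1/2}/4$, which can happen $O(1)$ times.

Thus $\|\nabla\ell\|_\infty$ halves every $O(R)$ steps. It starts below $\nu_{\max}$. By Lemma 6(a), the error is at most $\epsilon$ once $\|\nabla\ell\|_\infty\le\nu_{\min}\epsilon/20$. ■

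## Appendix B. Proof of Theorem 2 (undamped lower bound)

Divide $[0,R]$ into $\lceil2Re^R\rceil$ equal cells. By a union bound, every cell contains a shift with probability at least $1-1/Q$. On this event, every closed subinterval of $[0,R]$ of length $Q^{-2}$ contains a shift. The rest of the argument is deterministic.

Put $K=Q^p$. The case $T=0$ is immediate. For $T\ge1$, the hypothesis on $T$ implies, if $c$ is small enough,
$$T\,\Gamma\le\frac{c_0K}{7680R}.\tag{5}$$
In particular $T\le Q$. All tokens have the same $\lambda_t=\tau_t$, and $a_t=0$.

**Proof** We maintain an ordered list of distant tokens, initially empty, and show that it is nonempty at time $T$ unless (4) still holds.

**Part 1: the invariant.** For a token of depth $D\ge3$, let $w$ be its most recent displacement, counted as positive away from $[0,R]$. At a step with parameter $\lambda$, call the token

- *still* if $8\lambda e^{pD}\le T^{-2}$;
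- *thrown* if $\lambda e^{pD}\ge256D$.

The list is preceded by a dummy, which always has $D=w=0$ and counts as still. Say that a pair $(u,v)$ of consecutive entries is *launched* at a given time if
$$D_v\ge1,\qquad D_v\ge D_u+2\log D_v+6R,\qquad \max\{0,w_u\}\le w_v\le2D_v.$$
The invariant is that each consecutive pair was launched at some time up to the present, and both entries have been still at every step since.

By Lemma 6(e), a still step replaces $w$ by $\beta w-\zeta$ with $0\le\zeta\le T^{-2}$, and adds the new $w$ to $D$. So, since the launch, $w_v$ has stayed between $-1/T$ and its launch value, and $w_v-w_u$ has stayed at least $-1/T$. It follows that $D_v$ and $D_v-D_u$ have each fallen by at most $1$, and that $D_v$ has grown by a factor of at most $3T$. Therefore every consecutive pair satisfies
$$|w_v|\le3D_v,\qquad D_v\ge D_u+2\log D_v+4R,\qquad \frac{e^{pD_v}}{D_v}\ge e^{2R}e^{pD_u}.\tag{6}$$
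The last inequality uses $p\ge1/2$.

**Part 2: a step removes at most one token.** The still members form an initial segment of the list. If all members are still, the invariant persists. Otherwise, delete the first member that is not still. By (6), every later member has
$$\lambda e^{pD}/D\ge e^{2R}/(8T^2)\ge256,$$
so it is thrown.

A thrown member crosses to the opposite tail, with new values $w'=|s|-\beta w$ and $D'=w'-D-R$. Lemma 6(e) and (6) give
$$16D\le\frac{\lambda e^{pD}}{16}\le D'\le w'\le\min\{9\lambda e^{pD},\,2D'\}.\tag{7}$$

Let $v$ be thrown, and let $u$ be its predecessor after the deletion. If $u$ is still, then $D_u'\le4D_u\le D_v'/4$. If $u$ is thrown, then (6) and (7) give $D_u'\le144e^{-2R}D_v'\le D_v'/4$. In both cases $w_u'\le3D_u'\le w_v'$. Since also $D_v'\ge64R$, the pair $(u,v)$ is launched. The invariant is preserved.

**Part 3: a long step adds many tokens.** Suppose that (4) holds at time $k$. Write $\lambda=\lambda_k$ and set
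$$m=m_k=\left\lfloor\frac{c_0K\min\{\lambda,1\}}{40R}\right\rfloor .$$
We show that this step adds $m$ tokens. Assume $m\ge1$, so that $\lambda\ge1/K$.

By (6), every current member is thrown. By (7), each lands at depth at least $\lambda e^{2R}/16\ge4\lambda K/c_0$.

Split $V$ into $2m$ equal intervals, each of length at least $1/Q$. By Lemma 7, the preimage of each under $x_k$ contains a subinterval of $[2,\bar z]$ of length $Q^{-2}$. So each interval contains a token whose most recent displacement lies in $[0,R/2]$. Choose one such token from every second interval.

By Lemma 6(c), the values of $s$ at the chosen tokens lie between $40R\max\{1,\lambda\}$ and $\lambda K/c_0$. Consecutive values differ by at least
$$c_0\lambda K/(2m)\ge20R\max\{1,\lambda\}.$$
Each chosen token lands in the right tail, with $D'\in[s-R,s]$ and $w'\in[s,s+R/2]$. Since
$$6R+2\log(\lambda K/c_0)\le10R\max\{1,\lambda\},$$
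the dummy and the new tokens form launched pairs, in order.

Place the old members after the new ones. Each old member is at least four times as deep as every new token, so all remaining pairs are launched as in Part 2.

**Part 4: counting.** Suppose first that (4) holds at $k=T$. Then the tokens starting in $[2,\frac52]$ end in $[2,3]$, and their errors exceed $R/2$.

Otherwise, let $k$ be the last time at which (4) holds. Then $\sum_{j\le k}\min\{\lambda_j,1\}\ge1/(48\Gamma)$. By Parts 2 and 3 and by (5), the final list has length
$$n\ge\frac{c_0K}{1920R\Gamma}-2T\ge\frac{c_0K}{3840R\Gamma}>0.$$
Its $j$-th member has depth at least $4Rj$, by (6). This proves the parameter bound.

For the loss bound, Lemma 6(a) shows that a token at $x$ contributes at least $(|x-x^*|-1)/(20d)$ to the excess loss. In the first case, at least $Q^2/4$ tokens each contribute $cR/d$. In the second case $n\ge cQ/R$, and the list contributes at least $cRn^2/d$. Both totals are at least $c/R^3$, because $d=O(R^2Q^2)$. ■

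**Proof [Proof of Corollary 3]** Add a parameter $u$, and replace each offset $b$ by $bu$. Add to the loss the logistic term
$$\omega^{-1}\big(\log(1+e^u)-\sigma(1)u\big),\qquad \omega>0,$$
and start from $(\theta,u)=(0,1)$.

Multiply the last row of the Newton system by $\omega$. The resulting system is continuous in $(\theta,u,\omega)$ and invertible for all $\omega\ge0$. At $\omega=0$ it keeps $u=1$ and reproduces (1).

For each of the finitely many $T$ in question, the admissible schedules form a compact set. The iterates therefore converge uniformly over schedules as $\omega\to0$. The minimizer tends to $(\theta^*,1)$, by the implicit function theorem applied to the first-order conditions with the same row scaling. Any sufficiently small $\omega$ gives the claim. ■

## Appendix C. Proof of Theorem 5 (lower bound for all schedules)

A common factor in the frequencies can be absorbed into $\eta_t$ and $\alpha_t$. We may therefore take $\nu=2e^{-y}$.

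A *type* is a pair $(z,y)\in[0,R]\times[0,Y]$. It *fails* under a schedule if $|x_T-x^*|>R/2$. Throughout this appendix, $1\le T\le e^{R/20}$ and
$$\delta=\frac1{48T^2}.$$

### C.1. Three lemmas

Fix a schedule. Call $y$ *resonant* if either of the following holds.

1. Some $a_t$ with $t<T$ lies in $[e^{-R},2]$.
2. For some $t\le T$ and integers $|n_j|\le4$, the number $\frac12\sum_{j<t}n_jB_{jt}S_j$ has absolute value in $[\delta,Q]$.

Since $B_{j,j+1}=1$, no $S_j$ lies in $[\delta,Q]$ when $y$ is non-resonant.

**Lemma 8 (Few resonances)** *The resonant values of $y$ have Lebesgue measure at most $CT^2R^2$. Without momentum, they have measure at most $CTR^2$.*

**Proof** Since $a_t=\alpha_te^y$, condition 1 excludes measure at most $T(R+1)$.

Fix $t$. The numbers in condition 2 are proportional to $e^{-y}$. Let $\mathcal C$ be the set of their nonzero absolute values at $y=0$. Choose $v_1=\min\mathcal C$, and let $v_{m+1}$ be the least element of $\mathcal C$ that is at least $2v_m$. If this produces $n$ elements, then $\mathcal C\subset\bigcup_{m\le n}[v_m,2v_m]$.

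We use the classical count of distinct subset sums. The $2^n$ subset sums of $v_1,\dots,v_n$ are distinct. Each is an integer combination of the same $t$ numbers, with coefficients of absolute value at most $4n$. Hence $2^n\le(8n+1)^T$, which gives $n\le CT\log(2T)\le CTR$.

The values of $y$ for which $e^{-y}[v_m,2v_m]$ meets $[\delta,Q]$ form an interval of length $\log(2Q/\delta)\le R$. So each $t$ contributes measure at most $CTR^2$. Without momentum, all $B_{jt}$ equal $1$, and the case $t=T$ contains the others. ■

**Lemma 9 (Pieces of a step)** *For each step, $\mathbb R$ can be partitioned into at most $11$ intervals, each of one of three kinds:*

- *a **trap**, of length at most $8RT$;*
- *a **rigid** piece, on which $|s'|\le\delta$ and $|s-nS/2|\le\delta$ for a fixed $n\in\{0,3,-1\}$;*
- *a **stretching** piece, on which $s'\le-e^{RT}$.*

**Proof** If $\lambda=0$, the whole line is rigid. Otherwise, declare $[-3,R+3]$ a trap and consider either tail.

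The function $\log\varphi$ from Lemma 6(e) has a rising branch of slope $p$, followed by a falling branch of slope $-1$. One branch may be absent from the tail.

The set where $|\log\varphi|\le2RT$ meets each branch in an interval of length at most $8RT$. These intervals are traps. The interval where $\log\varphi>2RT$ is stretching.

What remains is at most one interval on each branch, and there $|s'|\le Ce^{-2RT}\le\delta$. On the rising branch, $|s|\le8\varphi\le\delta$. On the falling branch, integrating $s'$ outward shows that $s$ is within $C\varphi\le\delta$ of its limit. This limit is $3S/2$ on the left and $-S/2$ on the right. ■

The next lemma is an invariant-cone argument of the kind used in hyperbolic dynamics. It shows that momentum cannot refocus a family of orbits that avoids the traps. Recall that $J_t=\partial x_t/\partial z$.

**Lemma 10 (No refocusing)** *Let $k\le T$. Suppose that for every $t<k$, either $s_t'(x_t)\ge-\delta$ or $s_t'(x_t)\le-10$. Then, for $t\le k$, we have $J_t\ne0$ and*
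$$\rho_t:=\frac{J_t-J_{t-1}}{J_t}\in[-2t\delta,\,2].$$
*A step of the first kind has $J_{t+1}/J_t\ge1-\frac1{24T}$. A step of the second kind has $|J_{t+1}/J_t|\ge|s_t'(x_t)|-3$.*

**Proof** We have $\rho_0=0$. With $q=\beta_t\rho_t+s_t'(x_t)$, differentiating the update gives
$$J_{t+1}=(1+q)J_t,\qquad \rho_{t+1}=\frac q{1+q}.$$
In the first case, $q\ge-(2t+1)\delta\ge-\frac1{24T}$. Hence $-(2t+2)\delta\le\rho_{t+1}<1$. In the second case, $q\le2-|s_t'(x_t)|\le-8$. Hence $1<\rho_{t+1}<2$. The bounds on $J_{t+1}/J_t$ follow from the same inequalities for $q$. ■

### C.2. A fixed schedule fails on many types

**Lemma 11** *Fix a schedule and a non-resonant $y$. The shifts $z$ for which $(z,y)$ fails have Lebesgue measure at least $1/(2Q)$.*

**Proof** If $\tau_t\le\delta$ for all $t<T$, then (4) holds at time $T$, and every $z\in[2,\frac52]$ fails. Otherwise, let $k$ be the first index with $\tau_k>\delta$.

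**Part 1: step $k$ spreads a unit interval.** Condition (4) holds at time $k$, so Lemma 7 applies. Along orbits starting in $[2,\bar z]$, all earlier steps have $s'\ge-\delta$, by Lemma 6(b). By Lemma 10, $x_k$ is therefore an increasing diffeomorphism of $[2,\bar z]$ onto an interval containing $[3,R/2]$.

Non-resonance leaves two cases.

- If $a_k<e^{-R}$, let $U=V$. Lemma 6(c) applies, with $\lambda_k\ge\tau_k>\delta$.
- If $a_k>2$, let $U=[3,4]$. Here $S_k\ge\tau_k>\delta$, so non-resonance gives $S_k>Q$. Lemma 6(d) applies.

In both cases $s_k'$ has constant sign on $U$, varies there by at most a constant factor, and satisfies
$$|s_k'|\ge c_0\delta\sqrt Q.\tag{8}$$
The right side is at least $ce^{3R/20}$, so it is large.

Parameterize the orbits by $\xi=x_k\in U$, and let $v(\xi)=x_{k+1}-x_k$. Then $v'=s_k'+\beta_k\rho_k$, and $|\rho_k|\le2$. For $t>k$, define the free flight
$$X_t(\xi)=\xi+B_{kt}\,v(\xi).$$
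Since $B_{kt}\ge1$, this function is monotone on $U$, and its derivative varies by at most a constant factor. By (8), its image has length at least $c\delta\sqrt Q$. The true position is
$$x_t=X_t(\xi)+\sum_{k<j<t}B_{jt}\,s_j(x_j).\tag{9}$$

Regard $[x^*-R/2,x^*+R/2]$ as a trap at time $T$. Every orbit that does not fail enters a trap at some first time $t>k$. Its *itinerary* is the list of pieces from Lemma 9 that it visits at times $k+1,\dots,t-1$. We bound the measure of such $\xi$ in two cases.

**Part 2: itineraries containing a stretching piece.** Lemma 10 applies along every itinerary. By induction on its length, the values of $\xi$ with a given itinerary form an interval, on which $x_t$ is strictly monotone.

If the itinerary contains a stretching piece, then Lemma 10 and (8) give $|\partial x_t/\partial\xi|\ge e^{RT}$. There are at most $11^{T+1}$ pairs of an itinerary and a final trap. The total measure in this case is therefore at most
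$$11^{T+1}\cdot8RT\,e^{-RT}\le\tfrac14 .$$

**Part 3: itineraries containing only rigid pieces.** Fix a trap $Z$ at time $t$. By (9) and $T^2\delta\le1$, an orbit that reaches $Z$ in this way has
$$X_t(\xi)\in Z':=\bigcup_\mu\big(Z-\mu+[-1,1]\big).$$
Here $\mu$ ranges over the sums $\frac12\sum_{k<j<t}n_jB_{jt}S_j$ with $n_j\in\{0,3,-1\}$.

Suppose that two of these translates meet the same interval of length at most $Q/2$. Their values of $\mu$ then differ by at most $Q/2+8RT+2\le Q$. By non-resonance, they differ by less than $\delta$. So $Z'$ meets every such interval in measure at most $8RT+3$.

It follows that $Z'$ occupies at most a fraction $CRT/(\delta\sqrt Q)$ of $X_t(U)$. Since $X_t'$ varies by at most a constant factor, the same bound holds for the measure of $\{\xi\in U:X_t(\xi)\in Z'\}$. Summing over at most $11T$ traps gives
$$CRT^4Q^{-1/2}\le CR\,e^{R/5-R/4}\le\tfrac14 .$$

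By Parts 2 and 3, at least half of $U$ fails. The map $z\mapsto\xi$ is $Q$-Lipschitz, so the failing shifts have measure at least $1/(2Q)$. ■

### C.3. From a fixed schedule to all schedules

We use two published results. A *Pfaffian chain* of length $q$ and degree $\Delta$ is a sequence of smooth functions $f_1,\dots,f_q$ on a Euclidean space, such that every partial derivative of $f_i$ is a polynomial of degree at most $\Delta$ in the variables and $f_1,\dots,f_i$.

- **VC bound [14].** Let $F(u,w)$, with $w\in\mathbb R^l$, be a polynomial of degree at most $\Delta$ in the variables and such a chain. Then the family of sets $\{u:F(u,w)>0\}$ has VC dimension $O(l^2q^2+lq\log(l\Delta))$.
- **Net theorem [7].** Consider a suitably measurable family of VC dimension at most $N\ge1$, and let $\epsilon_0,\delta_0\in(0,\frac12)$. With probability at least $1-\delta_0$, an independent sample of size at least $C\epsilon_0^{-1}\big(N\log(1/\epsilon_0)+\log(1/\delta_0)\big)$ meets every member of probability at least $\epsilon_0$.

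**Proof [Proof of Theorem 5]** A schedule can be padded with steps having $\eta_t=\beta_t=0$. So it suffices to treat the largest admissible $T$ in each of the two statements. If that value is $0$, we only need one shift below $R/2$, which exists with probability $1-2^{-d}$. Assume $T\ge1$.

For small enough $c$, Lemma 8 shows that at least half of $[0,Y]$ is non-resonant. By Lemma 11, every schedule under consideration has a set of failing types of probability at least
$$\epsilon_0=\frac1{4QR}.$$

To bound the VC dimension of these sets, write $\alpha_t=b_t^2$ and let the $4T$ parameters $(\eta_t,b_t,p_t,\beta_t)$ range over all real numbers. Put $E_t=e^{-y}h(x_t)+b_t^2$, which is always positive. List $e^{-y}$, followed for $t=0,\dots,T-1$ by
$$\sigma(x_t),\qquad\sigma(x_t-R),\qquad E_t^{-1},\qquad\log E_t,\qquad E_t^{-p_t}.$$
These functions are smooth in all the variables, and
$$x_{t+1}=x_t+\beta_t(x_t-x_{t-1})+\eta_te^{-y}G(x_t)E_t^{-p_t}.$$
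By induction, $x_t$ and its partial derivatives are polynomials of degree $O(t+1)$ in the variables and the functions listed before $\sigma(x_t)$. The list is therefore a Pfaffian chain of length $5T+1$ and degree $O(T)$.

Failure is the condition $(x_T-x^*)^2-R^2/4>0$, which is open jointly in the type and the parameters. The failure sets thus form a measurable family of VC dimension $O(T^4)$.

Apply the net theorem with $\delta_0=1/(2Q)$. The required sample size is at most
$$CQR^2T^4\le CR^2e^{7R/10}\le d.$$
Hence, with probability at least $1-1/(2Q)$, the $d$ sampled types meet the failure set of every schedule under consideration. A union bound over the statements with and without momentum completes the proof. ■
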